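# Sharp Limits of Variance Reduction under Star-Convexity and Certified Kurdyka–Łojasiewicz Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider averages of $n$ smooth functions on $\mathbb R^d$ whose Kurdyka–Łojasiewicz (KŁ) inequality is certified by an unknown $M$-Lipschitz vector field. Strongly star-convex functions have $M=1$. Let $\kappa\ge2$ be the condition number attached to the field. We prove that, in unrestricted dimension, reducing the optimality gap by a large constant factor takes
$$\Theta\Big(n+\min\big\{\sqrt n\,\kappa,\ (Mn^2\kappa^2)^{1/3},\ n\sqrt{M\kappa}\big\}\Big)$$
component gradients in expectation. The upper bound assumes average smoothness. The lower bound holds for all randomized algorithms, even with individually smooth components. In particular, star-convex finite sums are polynomially harder than convex ones, and for $\kappa\ge Mn^2$ variance reduction cannot beat an accelerated full-gradient method by more than a constant factor.

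## 1 Introduction

Many nonconvex problems can be solved globally because their gradient is large wherever their value is far from optimal. We study this situation for
$$\min_{x\in\mathbb R^d}\ \Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$
with smooth and possibly nonconvex components. Write $f^*=\inf f>-\infty$ and $\delta=f-f^*$. The global KŁ inequality is $\|\nabla f\|\ge\phi(\delta)$. The choice $\phi(t)=\sqrt{2\mu}\,t^{1/\alpha}$ is the $\alpha$-PŁ condition.

Fatkhullin, Etesami, He and Kiyavash [6] asked how much any variance reduction scheme can gain on (1) under this condition. Their method PAGER costs $\tilde O(n+\sqrt n\,\kappa)$, where $\kappa=(L/\mu)\epsilon^{-(2-\alpha)/\alpha}$, $L$ is the smoothness constant and $\epsilon$ is the accuracy. This saves a factor $\sqrt n$ over gradient descent.

Their convex and hidden convex examples contain more than the KŁ inequality. It is derived there by exhibiting a field $v$ with $\langle\nabla f,v\rangle\ge\delta$ and applying Cauchy–Schwarz. The simplest such field is $v(x)=x-x^*$ for a minimizer $x^*$, which defines star-convexity. We show that the Lipschitz constant of this field determines how much variance reduction can gain.

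### 1.1 Related Works and Open Questions

**The KŁ inequality alone.** For $\alpha=2$, the cost $n+\sqrt n\,\kappa$ of PAGE [14] is optimal under average smoothness [3]. Lower bounds for the online problem with bounded variance appear in [15, 17]. These results allow no acceleration in $\kappa$.

**Convex finite sums.** If $f$ is strongly convex, momentum and variance reduction combine to give $n+n^{3/4}\sqrt\kappa$, even with nonconvex components [2]. This is optimal [22]. Both tools therefore help at every large condition number.

> *How much of this joint gain survives when convexity is replaced by a KŁ inequality with a regular certificate?*

**Star-convexity.** With exact gradients, star-convex functions admit the accelerated convex rate [12, 18]. With bounded variance, SGD has its convex rate on them [8]. Acceleration under related aiming conditions is studied in [9, 11]. Fu, Xu and Wilson [7] combine it with variance reduction under further conditions on the components. We know of no earlier finite-sum lower bound that separates star-convex from convex objectives.

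> *Are star-convex finite sums as easy as convex ones?*

### 1.2 Contributions

Define
$$\mathcal C(n,\kappa,M):=n+\min\big\{\sqrt n\,\kappa,\ (Mn^2\kappa^2)^{1/3},\ n\sqrt{M\kappa}\big\}.$$

- Under average smoothness and an $M$-Lipschitz certificate, a stage of cost $O(\mathcal C)$ contracts the gap (Theorem 1). The first term of the minimum comes from PAGE. The other two come from a momentum method that never evaluates the certificate.
- For every $n,M\ge1$ and $\kappa\ge2$, we prove a matching lower bound in high dimension (Theorem 2). This is our main result.
- For star-convex objectives with $\|x_0-x^*\|\le D$ and large $\kappa=LD^2/\epsilon$, the complexity is $n+\min\{(n\kappa)^{2/3},n\sqrt\kappa\}$, up to a logarithm on the first term (Corollaries 2 and 3). It exceeds the convex complexity by a factor as large as $n^{1/4}$.

**Table 1.** Optimal dimension-free cost of reducing the gap by a large constant factor, under average smoothness.

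| Condition on $f$ | Cost |
|---|---|
| Strongly convex [2, 22] | $n+n^{3/4}\sqrt\kappa$ |
| 2-PŁ [14, 3] | $n+\sqrt n\,\kappa$ |
| Strongly star-convex | $n+\min\{(n\kappa)^{2/3},\,n\sqrt\kappa\}$ **(new)** |
| $M$-Lipschitz certificate, zero tolerance | $\mathcal C(n,\kappa,M)$ **(new)** |

## 2 Assumptions and Discussion

A query $(x,i)$ returns $f_i(x)$ and $\nabla f_i(x)$. The *cost* of an algorithm is its expected number of queries. Our algorithms use only the gradients.

**Assumption 1 (average smoothness).** For all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$

This holds when every $f_i$ is $L$-smooth, and it implies that $f$ is $L$-smooth.

**Assumption 2 (Lipschitz certificate).** There are $\lambda>0$, a tolerance $\varepsilon\ge0$, a constant $M\ge1$ and an $M$-Lipschitz map $v:\mathbb R^d\to\mathbb R^d$ such that
$$\langle\nabla f(x),v(x)\rangle\ge\delta(x)+\frac\lambda2\|v(x)\|^2-\varepsilon\qquad\text{for all }x.\tag{2}$$
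We put $\kappa=L/\lambda$.

Inequality (2) is a quantitative form of invexity [10]. With $v=x-x^*$ and $\varepsilon=0$, it is $\lambda$-strong star-convexity.

**Connections with other assumptions.** Maximizing over $v(x)$ in (2) gives
$$\|\nabla f\|^2\ge2\lambda(\delta-\varepsilon).\tag{3}$$
Conversely, (3) makes $\nabla f/\lambda$ a certificate with $M=\max\{1,\kappa\}$.

Now suppose that the KŁ inequality holds with $\phi^2$ convex and $\phi(0)=0$, as in [6]. Then $\phi^2(t)/t$ is nondecreasing, so (3) holds with $\lambda=\phi^2(\varepsilon)/(2\varepsilon)$. Thus every smooth KŁ function has certificates, and the only additional information in Assumption 2 is the value of $M$.

**Assumption 3 (certified $\alpha$-PŁ).** We have $\delta(x_0)\le\Delta$. For each $\varepsilon\in(0,\Delta]$, Assumption 2 holds with the same $M$ and with $\lambda=\mu\varepsilon^{(2-\alpha)/\alpha}$.

The restriction to $\varepsilon\le\Delta$ is needed because a globally smooth, globally $\alpha$-PŁ function with $\alpha<2$ is constant [15]. Appendix A gives examples.

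## 3 Variance Reduction with Momentum

**Algorithm 1 (one stage).**

1. Choose an option and its parameter $s$:
   - Option I: $1/s=64\max\{M,\,n,\,(Mn^2\kappa^2)^{1/3}\}$.
   - Option II: $1/s=64\max\{M,\,\sqrt{M\kappa}\}$.
2. Set $\gamma=16sM$, $\beta=1-\gamma$, $\eta=4s\gamma/\lambda$, and $x=w=x_0$, $p=0$.
3. Repeat $\lceil2/s\rceil$ times:
   - Draw $\tau\sim\mathrm{Exp}(1)$ and set $y=x+\tau p$.
   - Under Option I, draw $i$ uniformly and set $g=\nabla f_i(y)-\nabla f_i(w)+\nabla f(w)$. Under Option II, set $g=\nabla f(y)$.
   - Update $x\leftarrow y-2\eta g$ and $p\leftarrow\beta p-\eta g$.
   - Under Option I, with probability $1/n$ set $w\leftarrow x$ and recompute $\nabla f(w)$.
4. Return $x$.

All draws are independent. The estimator in Option I is loopless SVRG [13]. Exponential extrapolation comes from continuized acceleration [5, 18], and we use it through the integration by parts identity of Zhang and Cutkosky [21].

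### 3.1 Dynamics of the method

As is usual for damped second-order dynamics, we add a cross term to the energy. Here it pairs the momentum with the certificate:
$$\Psi=(\beta+s)\eta\,\delta(x)+\tfrac12\|p\|^2+s\langle p,v(x)\rangle+\zeta\|x-w\|^2.$$
We take $\zeta=\gamma/(64n)$ under Option I and $\zeta=0$ under Option II.

**Lemma 1.** *Under Assumptions 1 and 2, one iteration satisfies*
$$\mathbb E[\Psi^+\mid x,p,w]\le(1-s)\Psi+s\eta\varepsilon .$$

**Theorem 1.** *Under Assumptions 1 and 2, one of Option I, Option II and PAGE, chosen from $(n,\kappa,M)$, returns at cost $O(\mathcal C(n,\kappa,M))$ a point $\hat x$ with*
$$\mathbb E\,\delta(\hat x)\le\tfrac14\delta(x_0)+\tfrac32\varepsilon .$$

### 3.2 Sample complexity

We restart with new parameters each time the target gap halves, as PAGER does.

**Corollary 1.** *Let Assumptions 1 and 3 hold with $\alpha\in[1,2)$. Let $\epsilon\le\Delta/2$ and $\kappa_\epsilon=(L/\mu)\epsilon^{-(2-\alpha)/\alpha}$. Then $\mathbb E\,\delta(\hat x)\le\epsilon$ is reached at cost*
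$$O\big(n\log(\Delta/\epsilon)+\mathcal C(n,\kappa_\epsilon,M)\big),$$
*with a constant depending only on $\alpha$. For $\alpha=2$ the cost is $O(\mathcal C(n,L/\mu,M)\log(\Delta/\epsilon))$.*

**Corollary 2.** *Let Assumption 1 hold and let $f$ be star-convex about $x^*$, with $\|x_0-x^*\|\le D$. Put $\kappa=LD^2/\epsilon\ge2$. Then $\mathbb E\,\delta(\hat x)\le\epsilon$ is reached at cost*
$$O\big(n\log\kappa+\min\{(n\kappa)^{2/3},\,n\sqrt\kappa\}\big).$$

**Comparison to related works.** For $\alpha=1$ and bounded $M$, Corollary 1 replaces PAGER's term $\sqrt n/\epsilon$ by $\min\{(n/\epsilon)^{2/3},n/\sqrt\epsilon\}$. An expression of the same shape as our middle term appears in Natasha [1] for weakly convex problems, where it is not optimal [22]. In our setting it cannot be improved.

## 4 Tightness of the Rates

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n,M\ge1$, $\epsilon>0$ and $\kappa=L/\lambda\ge2$. In all sufficiently large dimensions, consider the instances of (1) such that:*

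- *every $f_i$ is $C^\infty$ and $L$-smooth;*
- *Assumption 2 holds with $\lambda$, $M$ and $\varepsilon=0$;*
- *$\delta(0)\le C_0\epsilon$.*

*Every randomized algorithm achieving $\mathbb E\,\delta(\hat x)\le\epsilon$ on all of them has cost at least $c_0\,\mathcal C(n,\kappa,M)$ on one of them.*

*For $M=1$, this remains true when $f$ is required to be $\lambda$-strongly star-convex with $\lambda\|x^*\|^2\le C_0\epsilon$.*

**Corollary 3.**

*(i) In the setting of Corollary 2 with $\kappa\ge2C_0$, every algorithm has worst-case cost $\Omega(n+\min\{(n\kappa)^{2/3},n\sqrt\kappa\})$.*

*(ii) In the setting of Corollary 1 with $\Delta=C_0\epsilon$ and $\kappa_\Delta\ge2$, every algorithm has worst-case cost $\Omega(\mathcal C(n,\kappa_\epsilon,M))$.*

There are therefore three regimes.

- For $\kappa\le M\sqrt n$, variance reduction without momentum is optimal.
- For $M\sqrt n\le\kappa\le Mn^2$, their combination in Option I is optimal.
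- For $\kappa\ge Mn^2$, momentum with full gradients is optimal.

For $\alpha<2$ and fixed $M$, the third regime applies at all sufficiently high accuracies.

**Idea of the construction.** This paragraph is an outline, and the proof is in Appendix C. Take a known coordinate $z$, which we call a clock, and hidden coordinates $y_1,\dots,y_K$, with squared norm $z^2+\frac1K\sum y_k^2$. For a smooth unit step $S$, consider
$$-z+\frac1K\sum_{k=1}^K S\big(K(z-y_k)-k+1\big).$$
This function decreases at unit rate when all coordinates advance together. Advancing only $z$ through $[0,1]$ gains almost nothing, and each position exposes at most one hidden coordinate. The Hessian has size $K^2$. However, the exposed derivative has size $\sqrt K$ and varies with $z$ on the scale $1/K$. Splitting it among $n$ components therefore costs only $\sqrt nK^{3/2}$ in smoothness. Thus $nK$ queries are needed when $\kappa\asymp K^2+\sqrt nK^{3/2}$.

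Star-convexity creates a further difficulty. An algorithm can put the clock at its optimal value, where motion toward $x^*$ no longer advances it. We therefore supply fresh clocks, each released only after a smaller copy of the construction has been solved.

## 5 Conclusion

We determined the finite-sum complexity of a constant-factor gap reduction as a function of the number of components, the condition number and the regularity of the KŁ certificate. Star-convexity preserves the convex rates for exact gradients and for SGD, but it does not preserve them for finite sums.

The lower bound uses high dimension, nonconvex components and large absolute constants. It does not address the logarithmic factors in Corollaries 1 and 2.

# Appendix

## A Examples

**Example 1 (quasar-convexity).** Suppose $\langle\nabla f,x-x^*\rangle\ge\gamma_0(\delta+\frac\mu2\|x-x^*\|^2)$ with $\gamma_0\in(0,1]$. Then $v=(x-x^*)/\gamma_0$ is a certificate with $M=1/\gamma_0$, $\lambda=\gamma_0^2\mu$ and $\varepsilon=0$.

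**Example 2 (flat minima).** Let $f$ be star-convex with $\delta\ge c\min\{\|x-x^*\|^r,\|x-x^*\|^2\}$, where $r=\alpha/(\alpha-1)>2$. Young's inequality gives $\delta+\varepsilon\ge2\mu\varepsilon^{1-2/r}\|x-x^*\|^2$ for all $\varepsilon\le\Delta$ and some $\mu>0$. Hence Assumption 3 holds with $v=2(x-x^*)$ and $M=2$.

**Example 3 (change of variables).** Let $f=H\circ c$, where $H$ has a certificate $v_H$ and $c$ is a $C^2$ diffeomorphism that is affine outside a compact set. Then $(Dc)^{-1}(v_H\circ c)$ is a Lipschitz certificate for $f$, with $\lambda$ multiplied by $\inf_x\sigma_{\min}(Dc(x))^2$.

## B Proofs for Section 3

The proofs of Lemma 1 and Theorem 1 use only that $f^*$ is a lower bound for $f$.

### B.1 Proof of Lemma 1

Condition on $(x,p,w)$. Put $\Gamma=\mathbb E\|\nabla f(y)\|^2$ and $V=\mathbb E\|g-\nabla f(y)\|^2$, so that $\mathbb E\|g\|^2=\Gamma+V$.

Both options give $16s\le\gamma\le\frac14$ and $\eta L\le\frac14$. Under Option II, $V=0$. Under Option I,
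$$s\le\frac1{4n},\qquad\eta^2L^2\le\frac{\gamma}{1024n^2},\qquad V\le L^2\big(2\|x-w\|^2+4\|p\|^2\big).\tag{4}$$

*Energy.* Integration by parts against $e^{-\tau}$ gives $\mathbb E\langle\nabla f(y),p\rangle=\mathbb E\delta(y)-\delta(x)$. Therefore
$$\tfrac12\mathbb E\|p^+\|^2=\tfrac{\beta^2}2\|p\|^2-\eta\beta\big(\mathbb E\delta(y)-\delta(x)\big)+\tfrac{\eta^2}2(\Gamma+V).\tag{5}$$
Smoothness gives
$$\mathbb E\delta(x^+)\le\mathbb E\delta(y)-\tfrac32\eta\Gamma+\tfrac12\eta V.\tag{6}$$

*Cross term.* Since $\|x^+-y\|=2\eta\|g\|$,
$$\langle p^+,v(x^+)\rangle\le\langle p^+,v(y)\rangle+M\big(\|p\|^2+3\eta^2\|g\|^2\big).$$
Writing $\beta=(1-s)-(\gamma-s)$, we also have
$$\beta\langle p,v(y)\rangle\le(1-s)\langle p,v(x)\rangle+M\tau\|p\|^2+\frac{\gamma^2}{2\eta\lambda}\|p\|^2+\frac{\eta\lambda}2\|v(y)\|^2 .$$
Apply (2) at $y$ and multiply by $s$:
$$s\,\mathbb E\langle p^+,v(x^+)\rangle\le(1-s)s\langle p,v(x)\rangle+\tfrac\gamma4\|p\|^2+\tfrac{3\gamma}{16}\eta^2(\Gamma+V)-s\eta\,\mathbb E\delta(y)+s\eta\varepsilon.\tag{7}$$

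*Snapshot.* We have $\mathbb E\|x^+-x\|^2\le4\|p\|^2+8\eta^2(\Gamma+V)$. Young's inequality with parameter $1/(2n)$ gives
$$\zeta\,\mathbb E\|x^+-w^+\|^2\le\big(1-\tfrac1{2n}\big)\zeta\|x-w\|^2+\tfrac\gamma8\|p\|^2+\tfrac\gamma4\eta^2(\Gamma+V).\tag{8}$$

Add (5), (7), (8) and $(\beta+s)\eta$ times (6). The terms in $\mathbb E\delta(y)$ cancel. The coefficient of $\Gamma$ is negative, that of $V$ is at most $2\eta^2$, and that of $\|p\|^2$ is at most $\frac12-\frac\gamma2$. The coefficient of $\delta(x)$ is $\eta\beta\le(1-s)(\beta+s)\eta$. Finally, (4) gives
$$2\eta^2V\le\frac{\zeta}{4n}\|x-w\|^2+\frac{\gamma}{128}\|p\|^2 .$$
Substituting this bound proves the lemma. ∎

### B.2 Proof of Theorem 1

We first show that
$$\lambda\|v(x)\|^2\le5M\big(\delta(x)+\varepsilon\big).\tag{9}$$
Let $\dot z=-v(z)$ with $z(0)=x$. Lipschitz continuity gives $\|v(z(t))\|\ge e^{-Mt}\|v(x)\|$. By (2), $\frac d{dt}\delta(z)\le\varepsilon-\frac\lambda2\|v(z)\|^2$. Integrating over $[0,1]$ and using $\delta\ge0$ gives
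$$\delta(x)+\varepsilon\ge\lambda\|v(x)\|^2\,\frac{1-e^{-2}}{4M},$$
which implies (9).

By (9),
$$\tfrac12\|p\|^2+s\langle p,v\rangle\ge-\tfrac{s^2}2\|v\|^2\ge-\tfrac5{128}\eta(\delta+\varepsilon).$$
Hence $\Psi\ge\eta(91\delta-5\varepsilon)/128$. Initially $\Psi\le\eta\delta(x_0)$, so Lemma 1 gives
$$\mathbb E\delta(\hat x)\le\tfrac32\big(e^{-2}\delta(x_0)+\varepsilon\big)\le\tfrac14\delta(x_0)+\tfrac32\varepsilon .$$
Option I costs $O(n+1/s)$ and Option II costs $O(n/s)$. For $M\le\kappa$, these give the second and third terms of the minimum in $\mathcal C$. For $M>\kappa$, the first term is the smallest.

For the first term we use the guarantee of PAGE [14]. Under Assumption 1 and for any $T\ge1$, it returns at cost $O(n+\sqrt nT)$ a point with $\mathbb E\|\nabla f(\hat x)\|^2=O(L\delta(x_0)/T)$. By (3), $T=O(1+\kappa)$ suffices. ∎

### B.3 Proofs of Corollaries 1 and 2

Let $\epsilon_j=2^{-j}\Delta$. Stage $j$ applies Theorem 1 with tolerance $\epsilon_j/3$, starting from the previous output. By induction, its expected gap is at most $\epsilon_j$. For $\alpha<2$, each of the three terms in the minimum grows geometrically with $j$. For $\alpha=2$ they are constant. Summing the costs proves Corollary 1.

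For Corollary 2, let $f^\lambda=f+\frac\lambda2\|x-x_0\|^2$. Star-convexity gives
$$\langle\nabla f^\lambda(x),x-x^*\rangle\ge f^\lambda(x)-f^*+\tfrac\lambda2\|x-x^*\|^2-\tfrac\lambda2D^2 .$$
Take $\Delta=LD^2/2$, and run stage $j$ on $f^{\lambda_j}$ with $\lambda_j=2\epsilon_j/(3D^2)$ and lower bound $f^*$. These functions satisfy Assumption 1 with constant $2L$. Since $f\le f^{\lambda_{j+1}}\le f^{\lambda_j}$, the same induction and summation apply. ∎

## C Proofs for Section 4

Notation in this appendix is local. Constants in $O(\cdot)$ are absolute unless stated otherwise. We use two classical devices, a minimum of shifted coordinates [16] and a random rotation [19, 4]. Individually smooth hard instances for finding stationary points appear in [20].

### C.1 Coordinates

Fix $a=1/500$ and $B=8/a^2$. Let $J\ge1$ and $H\ge0$ be integers, and put $K=B^H$. Take $J$ complete $B$-ary trees of depth $H$. The children of a node $\nu$ are $\nu b$ for $b=0,\dots,B-1$. At depth $\ell$, put
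$$m_\ell=KB^{-\ell},\qquad P_\ell=\frac{a^\ell}{2B},\qquad W_\ell=(2B)^{-\ell},\qquad\Lambda_\ell=\frac{m_\ell}{P_\ell\sqrt{W_\ell}}=2BK\,2^{-\ell}.$$
We omit $\ell$ when the node is clear. A node has two kinds of coordinates.

- It has *private* coordinates $j=(\nu,k,i)$ for $k\in[m]$ and $i\in[n]$, each with $c_j=1/(mn)$.
- Unless it is a leaf, it has *clock* coordinates $j=(\nu,b)$, one per child, each with $c_j=1$.

Put $\omega_j=c_jW_\ell$. The total weight of one tree is a number $\Omega\in[1,2B+2]$. The private coordinates of a root have total weight $1$.

Given orthonormal vectors $e_j\in\mathbb R^d$, define
$$x_j=\langle x,e_j\rangle,\qquad y_j=\frac{x_j}{\sqrt{\omega_j}},\qquad t_j=-\frac{\log(1-y_j)}{P_\ell},\qquad x^*=\sum_j\sqrt{\omega_j}\,e_j ,$$
with $t_j=+\infty$ when $y_j\ge1$. Every function of $t_j$ used below is constant for $t_j\ge B+1$, so it is smooth in $x$.

Let $r_q$ be the projection of $x-x^*$ onto the coordinates of tree $q$. When that tree is fixed, write $\dot g=-\langle\nabla g,r_q\rangle$. On its coordinates, $\dot y_j=1-y_j$ and $\dot t_j=1/P_\ell$.

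### C.2 The functions attached to a node

Fix the following $C^\infty$ functions on $\mathbb R$.

- $S$ is nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and has $S'\le2$.
- $\chi(t)=1-S(16|t|-1)$. It equals $1$ for $|t|\le\frac1{16}$, vanishes for $|t|\ge\frac18$, and has $|\chi'|\le32$.
- $S_0$ is nondecreasing, equals $0$ below $5a$ and $1$ above $1-5a$, and has $S_0'\ge1$ on $[6a,1-6a]$.
- $S_1$ is nondecreasing with values in $[0,14a]$. Its derivative is compactly supported and equals $1$ on $[-6a,6a]$.

**Phase.** At an internal node, let $z_b=t_{\nu,b}+b$ for $b<B$, and let $z_B=B$. Define
$$\theta_\nu=\mathbb E\min_{0\le b\le B}(z_b+\xi_b),$$
where the $\xi_b$ are independent with a fixed smooth density supported in $[-a,a]$. This function is within $a$ of $\min z$. It does not depend on $z_b$ where $z_b>\min z+2a$. Hence:

- **(P1)** $\dot\theta_\nu\ge0$, and $\dot\theta_\nu=1/P$ when $\theta_\nu<B-\frac14$.
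- **(P2)** If $|t_{\nu,b}|\le a$, then $\theta_\nu\le b+2a$. If also $\partial\theta_\nu/\partial t_{\nu,b}\ne0$, then $|\theta_\nu-b|\le4a$.
- **(P3)** If $\theta_\nu\le-6a$, then some $t_{\nu,b}\le-5a$.

**Completion indicator.** Let
$$s_\nu=\frac1{mn}\sum_{k,i}S(32t_{\nu,k,i}-1),\qquad u_\nu=S\big(4s_\nu-1+2S(4\theta_\nu-4B+2)\big),$$
omitting the phase term at a leaf. Then $\dot u_\nu\ge0$. We have $u_\nu=1$ if $s_\nu\ge\frac12$ or $\theta_\nu\ge B-\frac14$. We have $u_\nu=0$ if $s_\nu\le\frac14$ and $\theta_\nu\le B-\frac12$.

**Staircases.** At an internal node, define
$$\sigma_k(t)=\sum_{b=0}^{B-1}S\big(2m(t-b-\tfrac14)-k+1\big),\qquad\bar\sigma(t)=\sum_{b=0}^{B-1}S_0(t-b),$$
$$T_k(\theta,t)=\chi(t)\big[1+\sigma_k(\theta-t)-\bar\sigma(\theta)\big].$$
The sets $\{\sigma_k'\ne0\}$ are disjoint and lie at distance at least $\frac14$ from the integers. The bracket lies in $[0,2]$ when $|t|\le\frac18$. At a leaf, put $T_1=\chi(t)(1-t)$ and read $\sigma_1'(\theta)$ as $1$.

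We need these functions to be affine in $y$ near $y=0$. Regard $T_k$ as a function of $(\theta,y)$, and for small $\rho>0$ set
$$\tilde T_k=T_k-\chi\Big(\frac{y}{16\rho}\Big)\Big[T_k(\theta,y)-T_k(\theta,0)-y\,\partial_yT_k(\theta,0)\Big].$$
The bracket is $y^2$ times a smooth function. So the correction has second $y$-derivative $O(\sup|\partial_y^2T_k|)$. Its other derivatives of order at most two tend uniformly to zero with $\rho$. The correction vanishes when $\theta$ is within $\frac18$ of an integer. We take $\rho$ small enough, depending on $K$ and $n$, for all statements below.

**Recursion.** Define
$$A_\nu=\frac1{mn}\sum_{k,i}\tilde T_k(\theta_\nu,y_{\nu,k,i}),\qquad G_\nu=P+4PA_\nu+\sum_{b=0}^{B-1}\chi(\theta_\nu-b)\,Z_b,$$
$$Z_b=(1-u_{\nu b})\,G_{\nu b}-P\,u_{\nu b}\,S_1(\theta_\nu-b).$$
The sum over $b$ is absent at a leaf. Elsewhere it has at most one nonzero term. Let $N_\nu=\sum_jc_j\mathbf 1\{t_j\le-5a\}$, summed over the subtree of $\nu$.

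**Lemma 2.** *We have $0\le G_\nu\le10P$. Wherever $u_\nu<1$, we also have $\dot G_\nu\le-1+260N_\nu$.*

*Proof.* We use induction from the leaves, and write $o(1)$ for errors that vanish uniformly with $\rho$. The induction hypothesis gives $|Z_b|\le14aP$. Also $A_\nu\in[-o(1),2+o(1)]$. This proves the first claim.

Suppose $u_\nu<1$. Let $N'$ be the part of $N_\nu$ coming from the private coordinates of $\nu$ itself. Fewer than half of these have $t\ge\frac1{16}$, so the average of $\chi(t)$ is at least $\frac12-N'$.

At a leaf, $P\dot T_1\le64\cdot\mathbf 1\{t\le-\frac1{16}\}-\chi(t)$. Hence $\dot G_\nu\le-2+260N'+o(1)$.

At an internal node, (P1) shows that $\theta-t$ has zero derivative. The steps $\sigma_k$ therefore contribute nothing, and
$$P\dot T_k\le64\cdot\mathbf 1\{t\le-\tfrac1{16}\}-\chi(t)\bar\sigma'(\theta).$$
Averaging gives
$$4P\dot A_\nu\le-2\min\{1,\bar\sigma'(\theta)\}+260N'+o(1),$$
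with no error term when $\theta$ is within $6a$ of an integer. Since $\dot u_{\nu b}\ge0$ and $G_{\nu b},S_1\ge0$, induction gives
$$\dot Z_b\le-(1-u_{\nu b})-u_{\nu b}S_1'(\theta-b)+260N_{\nu b}.$$
Differentiating $\chi(\theta-b)$ contributes at most $32\cdot14a<0.9$. There are three cases.

1. If $|\theta-b|<6a$ for some $b\in\{0,\dots,B-1\}$, then $\chi(\theta-b)$ is locally $1$ and $S_1'=1$. Thus $\dot G_\nu\le-1+260N_\nu$.
2. If $\theta>-6a$ and the first case fails, then $\bar\sigma'\ge1$. Thus $\dot G_\nu\le-1.1+o(1)+260N_\nu$.
3. If $\theta\le-6a$, a clock of $\nu$ contributes $1$ to $N_\nu$ by (P3). Thus $\dot G_\nu\le0.9+o(1)+260(N_\nu-1)$. ∎

### C.3 The objective and its certificate

Write $u_q,G_q,N_q$ for the functions at the root of tree $q$, and put $u_0=1$.

Let $p_\ell$ be smooth and convex, with $p_\ell=0$ on $[-aP_\ell,\infty)$, $p_\ell'=-1$ on $(-\infty,-5aP_\ell]$, and $p_\ell''=O(1/P_\ell)$. Summing over tree $q$, define
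$$\Pi_q=\sum_jc_j\,p_\ell(y_j),\qquad E_q=2\sum_j\omega_j\,y_j\chi(y_j).$$
Convexity gives $(1-y)p_\ell'(y)\le-|p_\ell'(y)|-p_\ell(y)$, so $\dot\Pi_q\le-N_q-\Pi_q$. Also $|E_q|\le\Omega/4$ and $\dot E_q\le9\Omega/4$. Set
$$Y_q=\tfrac\Omega4+E_q+4\Omega\big[u_{q-1}G_q+\tfrac14(1-u_{q-1})\big],$$
$$F=\|x-x^*\|^2+\sum_{q=1}^J\big[(1-u_q)Y_q+1040\,\Omega\,\Pi_q\big].$$
Since $G_q\le\frac14$, the function $Y_q$ lies in $[0,\frac32\Omega]$ and is nonincreasing in $u_{q-1}$. Consequently
$$F\ge\|x-x^*\|^2,\qquad F(x^*)=0,\qquad F(0)\le\tfrac52\Omega J.$$

**Lemma 3.** *If $J=1$, then $v=x-x^*$ is a certificate for $F$ with $\lambda=1$ and $\varepsilon=0$. For every $J$, there is an $O(J)$-Lipschitz certificate with $\lambda=1/(256\Omega J)$ and $\varepsilon=0$, such that $v(x)-x$ is bounded.*

*Proof.* Let $F_q=\|r_q\|^2+(1-u_q)Y_q+1040\Omega\Pi_q$. Moving along $-r_q$ does not decrease $u_q$, and $F$ is nonincreasing in $u_q$. The penalty cancels the term $N_q$ from Lemma 2. Hence
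$$\dot F\le-2\|r_q\|^2+(1-u_q)\big(\tfrac94\Omega-4\Omega u_{q-1}\big)-1040\Omega\Pi_q .$$
Since $Y_q\le\frac32\Omega$, this gives
$$\langle\nabla F,r_q\rangle\ge F_q+\|r_q\|^2-4\Omega(1-u_{q-1}).\tag{10}$$
Sum over $q$, and add the quadratic part orthogonal to all trees:
$$\langle\nabla F,x-x^*\rangle\ge F+\|x-x^*\|^2-4\Omega\sum_q(1-u_{q-1}).\tag{11}$$
For $J=1$ the last sum vanishes, which proves the first claim.

In general, $u_q<1$ forces at least half of the root's private coordinates to satisfy $y_j<0.1$. It therefore forces $\|r_q\|>\frac12$. Let $\vartheta_1=1$, and for $q>1$ let $\vartheta_q$ be $2-4\|r_{q-1}\|$ clipped to $[0,1]$. Define
$$w=\sum_q\vartheta_q\frac{r_q}{\max\{1,\|r_q\|\}},\qquad\hat w=\frac w{\max\{1,\|w\|\}}.$$
Both maps are $5$-Lipschitz. If $\vartheta_q>0$, then $u_{q-1}=1$. So (10) gives $\langle\nabla F,w\rangle\ge\|w\|^2$, and hence $\langle\nabla F,\hat w\rangle\ge\|\hat w\|^2$.

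If some $u_q<1$, the first index $q'$ with $\|r_{q'}\|>\frac14$ has $\vartheta_{q'}=1$, so $\|\hat w\|\ge\frac14$. The subtracted term in (11) is thus always at most $64\Omega J\|\hat w\|^2$. For $v=x-x^*+128\Omega J\hat w$ we obtain
$$\langle\nabla F,v\rangle\ge F+\|x-x^*\|^2+64\Omega J\|\hat w\|^2\ge F+\frac{\|v\|^2}{512\Omega J}.\qquad∎$$

### C.4 The components and their smoothness

Put $\pi_\nu=u_{q-1}(1-u_q)$ at root $q$, and $\pi_{\nu b}=\pi_\nu\,\chi(\theta_\nu-b)(1-u_{\nu b})$. The coefficient of $A_\nu$ in $F$ is $16\Omega P\pi_\nu$. When $|y_{\nu,k,i}|\le\rho$, the term $A_\nu$ therefore contributes
$$h_{\nu,k}:=-\frac{16\Omega\,\pi_\nu\,\sigma_k'(\theta_\nu)}{\sqrt{nmW}}\le0$$
to the derivative of $F$ in $x_{\nu,k,i}$.

*At any point, at most one $h_{\nu,k}$ in each tree is nonzero.* Indeed, the nodes with $\pi_\nu\ne0$ form a path. If $\sigma_k'(\theta_\nu)\ne0$, then this $k$ is unique and every $\chi(\theta_\nu-b)$ vanishes, so the path ends at $\nu$.

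We now move this derivative into component $i$. Define
$$D_{\nu,k,i}=h_{\nu,k}\,x_{\nu,k,i}\,\chi(\Lambda_\ell x_{\nu,k,i}),$$
$$\Phi_i=F-\|x\|^2+\sum_{\nu,k}\Big(nD_{\nu,k,i}-\sum_{i'=1}^nD_{\nu,k,i'}\Big),\qquad f_i=\|x\|^2+\chi\Big(\frac{\|x\|}{16R}\Big)\Phi_i .$$
Each $\Phi_i$ depends only on the coordinates $x_j$. The corrections average to zero, so $f=\frac1n\sum_if_i$ equals $F$ on $\|x\|\le R$. On $\|x\|\ge2R$, every $f_i$ equals $\|x\|^2$.

**Lemma 4.** *For $R$ large enough, independently of $d$, each $f_i$ is $O(K^2+\sqrt nK^{3/2})$-smooth. Moreover, $f\ge\frac12\|x-x^*\|^2$, and Lemma 3 holds for $f$.*

*Proof.* Say that a function has *scale* $\Lambda$ if its gradient is $O(\Lambda)$ and its Hessian is $O(\Lambda^2)$.

*One node.* Only times $t_j\le B+1$ matter, and for these $1-y_j\ge e^{-1}$. Along any unit direction, their first and second derivatives satisfy
$$\sum_jc_j\big((t_j')^2+|t_j''|\big)=O\big(1/(P^2W)\big)=O\big((\Lambda_\ell/m)^2\big).$$
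So $\theta_\nu$, $s_\nu$ and $u_\nu$ have scale $\Lambda_\ell/m$. As a function of $(\theta,t)$, $\tilde T_k$ has first derivatives $O(m)$ and second derivatives $O(m^2)$. By Cauchy–Schwarz with weights $c_j$, the average $A_\nu$ has scale $\Lambda_\ell$. The bounded function $\sigma_k'(\theta_\nu)/m$ also has scale $\Lambda_\ell$.

*The objective.* In the recursion for $G_\nu$, at most one child appears, with a coefficient in $[0,1]$. Thus
$$\|\nabla G_\nu\|\le\max_b\|\nabla G_{\nu b}\|+O(\Lambda_\ell).$$
Since $\Lambda_\ell$ halves at each level, $\|\nabla G_\nu\|=O(\Lambda_\ell)$. It follows in the same way that $\|\nabla^2G_\nu\|\le\max_b\|\nabla^2G_{\nu b}\|+O(\Lambda_\ell^2)$. Hence $G_q$ has scale $K$.

The function $E_q$ has scale $1$. The Hessian of $\Pi_q$ is diagonal, with entries $O(1/(PW))=O(K^2)$. Each summand of $F$ involves only two consecutive trees. Therefore $\|\nabla^2F\|=O(K^2)$, uniformly in $J$.

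*The corrections.* The product $\pi_\nu$ has $O(1)$ factors per level, all with values in $[0,1]$. Their scales $\Lambda_\ell/m_\ell$ increase geometrically with depth, so $\pi_\nu$ has scale $\Lambda_\ell/m_\ell$. Thus $h_{\nu,k}$ is $\sqrt{m/(nW)}=\sqrt{2^\ell K/n}$ times a bounded function of scale $\Lambda_\ell$. Consequently
$$\|\nabla^2D_{\nu,k,i}\|=O\big(\Lambda_\ell\sqrt{2^\ell K/n}\big)=O\big(K^{3/2}/\sqrt n\big).$$
Only one pair $(\nu,k)$ per tree is active, and it involves two consecutive trees. The total correction in $\Phi_i$ therefore has Hessian $O(\sqrt nK^{3/2})$. The bound extends to the boundaries of the active regions by continuity.

*The cutoff.* In this paragraph, constants may depend on $n,K,J,\rho$, but not on $R$ or $d$. Each $\Phi_i$ has bounded gradient, so the cutoff adds $O(1/R)$ to the Hessian bound. For $\|x\|\ge R$,
$$f=\|x\|^2+O(\|x\|),\qquad\nabla f=2x+O(1),\qquad v=x+O(1).$$
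Since $\lambda\le1$, both (2) and $f\ge\frac12\|x-x^*\|^2$ hold there once $R$ is large. ∎

### C.5 What one query reveals

Let $\mathcal P$ be a set of private coordinates, called *paid*. A node is *open* if more than a quarter of its private coordinates are paid, or if it is internal and all its children are open. By induction, an open node has more than $nm_\ell/4$ paid coordinates in its subtree.

A coordinate is *known* in each of three cases:

- it is paid;
- it is a clock $(\nu,b)$ whose child $\nu b$ is open;
- the root of its tree is open.

Let $x'$ be the projection of $x$ onto the span of the known vectors $e_j$. Let $\mathcal B$ be the open convex set on which $|y_j|<\rho$ for all unknown $j$.

**Lemma 5.** *Suppose the open roots form an initial segment of the trees. Then, on $\mathcal B$,*
$$\Phi_i(x)=\Phi_i(x')+n\sum_{(\nu,k):\ (\nu,k,i)\text{ unknown}}h_{\nu,k}(x')\,x_{\nu,k,i}.\tag{12}$$
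*At most one coefficient in this sum is nonzero, and it belongs to the first tree whose root is not open. The other terms have zero value and zero gradient.*

*Proof.* Consider a tree whose root is not open, and a node $\nu$ in it that is not open. On $\mathcal B$ we have $s_\nu\le\frac14$. If $\nu$ is internal, one of its clocks is unknown, so (P2) gives $\theta_\nu<B-\frac12$. Hence $u_\nu=0$.

In particular, $u_q=0$ for this tree. In each unknown coordinate, the derivative of $E_q$ then cancels that of $-2\langle x,x^*\rangle$. The derivative of $\Pi_q$ in that coordinate is zero.

Let $j=(\nu,k,i')$ be unknown. No indicator $u$ and no coefficient $h$ varies with $x_j$ on $\mathcal B$. So
$$\partial_j\Phi_i=h_{\nu,k}+(n\mathbf 1_{i=i'}-1)h_{\nu,k}=n\mathbf 1_{i=i'}h_{\nu,k}.$$

Let $j=(\nu,b)$ be unknown. By (P2), either $\partial_j\theta_\nu=0$ or $|\theta_\nu-b|\le4a$. In the second case, $\tilde T_k$, $u_\nu$, $\sigma_k'$ and all $\chi(\theta_\nu-b')$ are locally constant in $\theta_\nu$. The only other dependence on $\theta_\nu$ is through $S_1(\theta_\nu-b)$, which is multiplied by $u_{\nu b}=0$. So $\partial_j\Phi_i=0$, and every $h$ has zero derivative in $x_j$.

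Integrating from $x'$ to $x$ gives (12). Trees after the first non-open one have $u_{q-1}=0$, so all their coefficients vanish. Finally, $h_{\nu,k}\le0$ everywhere, so its gradient vanishes at its zeros. ∎

**Lemma 6.** *Let $(e_j)$ be a uniformly random orthonormal system in a sufficiently large dimension. Every algorithm of cost at most $JnK/80$ has $\mathbb Ef(\hat x)\ge J/10$.*

*Proof.* We run the algorithm for at most $JnK/8$ queries against a simulated oracle, starting with $\mathcal P=\emptyset$. On a query $(x,i)$, the simulator computes the coefficients in (12) from the known vectors. If one is nonzero, it pays for that coordinate. It answers using (12) in place of $\Phi_i$, and reveals all newly known vectors.

Each query pays for at most one coordinate, and the roots open in order. Every answer, and every choice of what to reveal, depends only on the algorithm's randomness and on revealed vectors. Conditionally on these, each unrevealed $e_j$ is uniform on the unit sphere orthogonal to the revealed ones.

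Let $d_0$ be the total number of coordinates. For a query or output with $\|x\|\le2R$, Chebyshev's inequality gives
$$\mathbb P\big(|y_j|\ge\rho\big)\le\frac{4R^2}{(d-d_0)\rho^2\omega_j}$$
for each unknown $j$. Take $d$ large and apply a union bound. With probability at least $0.9$, all these points lie in their respective sets $\mathcal B$. On this event the simulation agrees with the true oracle, by Lemma 5. Queries with $\|x\|>2R$ are always answered correctly.

By Markov's inequality, the true run makes at most $JnK/8$ queries with probability at least $0.9$. When both events hold, at least $J/2$ roots are not open. Each has at least three quarters of its private coordinates unknown. If $\|\hat x\|\le2R$, this gives
$$\|\hat x-x^*\|^2\ge\tfrac J2\cdot\tfrac34(1-\rho)^2\ge\tfrac J4 .$$
The bound $J/4$ also holds if $\|\hat x\|>2R$, for large $R$. By Lemma 4, $f(\hat x)\ge J/8$ with probability at least $0.8$. ∎

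### C.6 Proof of Theorem 2

By Lemmas 3 and 4, there is an absolute constant $C_1\ge1$ such that the instance has condition number at most $C_1J(K^2+\sqrt nK^{3/2})$. Its certificate is $C_1J$-Lipschitz, and equals $x-x^*$ when $J=1$.

Suppose first that $\kappa\ge2C_1\sqrt n$. Choose
$$J=\max\Big\{1,\Big\lfloor\min\Big\{\frac M{C_1},\frac{\kappa}{2C_1\sqrt n}\Big\}\Big\rfloor\Big\}\asymp\min\Big\{M,\frac\kappa{\sqrt n}\Big\}.$$
Let $K$ be the largest power of $B$ with $C_1J(K^2+\sqrt nK^{3/2})\le\kappa$. The value $K=1$ is admissible, so
$$JnK\gtrsim n+\min\big\{n\sqrt{J\kappa},\ (Jn^2\kappa^2)^{1/3}\big\}\gtrsim\mathcal C(n,\kappa,M).$$

Replace $f_i(x)$ by $(20\epsilon/J)f_i(cx)$, choosing $c$ to obtain the prescribed $\lambda$. This preserves the condition number and the Lipschitz constant of the certificate. The initial gap is at most $50\Omega\epsilon$. For $J=1$ we also have $\lambda\|x^*\|^2=20\Omega\epsilon$. By Lemma 6, any algorithm of cost at most $JnK/80$ has expected error at least $2\epsilon$ on some instance.

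If $2\le\kappa<2C_1\sqrt n$, then $\mathcal C=O(n)$. Take independent random signs $\xi_i$ and, in standard coordinates, let
$$f_i(x)=\|x\|^2+1-2\sqrt n\,\xi_ix_i .$$
Then $f=\|x-\xi/\sqrt n\|^2$. Each component is $2$-smooth, and $f$ is $1$-strongly star-convex. Every unqueried sign contributes at least $1/n$ to the expected error. So cost at most $n/2$ leaves expected error at least $\frac12$. The same rescaling completes the proof. ∎

### C.7 Proof of Corollary 3

For (i), apply Theorem 2 with $M=1$ and $\lambda=C_0\epsilon/D^2$. The hard instances are star-convex with $\|x^*\|\le D$. The term $\sqrt n\,\kappa$ is below $(n\kappa)^{2/3}$ only when both are at most $n$, so it can be dropped from the minimum.

For (ii), apply Theorem 2 with $\lambda=\mu\Delta^{(2-\alpha)/\alpha}$. A certificate with zero tolerance remains valid for every smaller $\lambda$ and every tolerance. Hence Assumption 3 holds, and $\kappa_\Delta\asymp\kappa_\epsilon$. ∎
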